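\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assu}[theo]{Assumption}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\td}{\,\mathrm{d}}

\title{A Sharp Generalization-Error Threshold for the Invariant Statistics of Learned It\^o Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how small the $L^2$ generalization error $\epsilon$ of a learned drift must be, relative to the simulation step $\delta$, to guarantee correct invariant statistics when nothing else is known about the estimator. We consider the Euler--Maruyama chain of an elliptic diffusion with additive noise on the $d$-dimensional torus. For $d\le2$, the one-point and two-point statistics have error $O(\epsilon)$, uniformly in the step and the time lag. For $d\ge3$, there are two transitions on the scale $\epsilon^2\asymp\delta^{(d-2)/2}\log^{(d+2)/2}(1/\delta)$. Linear dependence on $\epsilon$ is lost at the first, and the learned invariant measure can collapse to a point beyond the second. We locate both with sharp constants, in terms of one variational constant of the dimension, and find the exact error exponent between them. The proof applies the Hopf--Lax semigroup to an entropy inequality for the two invariant densities. The same estimate covers deterministic volume-preserving maps in dimension $d\ge3$, with no ergodicity assumption. There, injected noise of amplitude $\epsilon^{2/(d+2)}\log^{-1/2}(1/\epsilon)$, times a constant, restores the invariant statistics, and this order is optimal for every Lipschitz map with a periodic orbit.
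\end{abstract}

\section{Introduction}

A common way to model a time series is to regress its increments on the current state and to simulate the fitted stochastic differential equation (SDE). Learning theory then controls the generalization error, the mean-square error of the drift under the true invariant measure. The model, however, is usually judged by its own invariant statistics.

Zhang, Harlim and Li \cite{ZHL} related the two by means of the perturbation theory of Markov chains \cite{RS}. They obtained linear error bounds for one-point and two-point statistics when the estimators are uniformly Lipschitz and converge in a weighted supremum norm, and they argued that the generalization error alone is not enough. Gu et al.\ \cite{GHLY} point out that regression does not readily deliver such a supremum bound. The linear Wasserstein bounds of Birrell \cite{Birrell} are also stated in the supremum norm, for Lipschitz coefficients. Bounds in terms of integral norms of the drift error are known for diffusions \cite{BKS,BRS,FM}. To use them with the generalization error, one needs further information on the learned model, such as a functional inequality, a contraction property, or a bound on its invariant density.

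In the other direction, Lee, Lu and Tan \cite{LLT} and Cao et al.\ \cite{CCSW} show that a Langevin diffusion on $\R^d$ with an $L^2$-accurate drift can have a completely wrong stationary law. The positive results of \cite{LLT} accordingly concern a finite run from a warm start. For learned deterministic systems, which \cite{ZHL} lists as an open direction, collapse onto a spurious periodic orbit is observed in experiments \cite{HBY}.

In the framework of \cite{ZHL}, the object that is trained and simulated is an Euler--Maruyama (EM) chain with a positive step $\delta$. Its invariant density cannot concentrate below the length $\sqrt\delta$, however irregular the estimator is. This suggests a question that, to our knowledge, has not been considered: \emph{how small must the generalization error be, in terms of $\delta$, to control the invariant statistics with no other assumption on the estimator?} We answer it on the torus, where an error cannot hide in the tails of the distribution. For $d\le2$ no restriction is needed. For $d\ge3$, write the generalization error as
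\[
\epsilon^2=K_d\,\rho_*\,\delta^{\frac{d-2}{2}}\big(h\log(1/\delta)\big)^{\frac{d+2}{2}},
\]
where $\rho_*$ is the minimum of the true invariant density and $K_d$ depends only on $d$. The worst-case error of the invariant statistics is of order $\epsilon$ if $h<(d+2)/4$. It equals $\delta^{d/2-h+o(1)}$ if $(d+2)/4\le h\le d/2$, and it tends to one if $h>d/2$. For comparison, standard perturbation theory, combined with the trivial bound $C\delta^{-d/2}$ on the learned density, gives only $C\epsilon\delta^{-d/4}$.

Section~\ref{sec:tools} sets up the chains and collects standard tools. In Section~\ref{sec:bounds} we prove error bounds for arbitrary square-integrable perturbations. The main step is a discrete-time counterpart of the Fisher information inequality of \cite{BKS,BRS}, which we exploit through the Hopf--Lax interpolation familiar from \cite{BGL}. Section~\ref{sec:sde} proves the sharp result above (Theorem~\ref{thm:main}). Section~\ref{sec:det} treats volume-preserving deterministic systems (Theorem~\ref{thm:det}). Section~\ref{sec:summary} gives a summary and states what remains open.

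\section{Markov chains with Gaussian noise}\label{sec:tools}

Functions on $\T^d=\R^d/\mathbb{Z}^d$ are identified with periodic functions on $\R^d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $B(x,r)$ for a closed ball, $\|\cdot\|_p$ for Lebesgue norms, $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and $\bar u=\int_{\T^d}u\td x$. Total variation is normalized by $\|\mu-\nu\|_\TV=\sup_F|\mu(F)-\nu(F)|$. The vectors $\xi,\xi_0,\xi_1,\dots$ are independent standard Gaussians in $\R^d$.

\subsection{The true chain and the learned chain}

Let $0<\sigma\le1/2$, let $T:\T^d\to\T^d$ and $\zeta:\T^d\to\R^d$ be Borel, and put $\hat T=T+\zeta$. We compare the chains
\begin{equation}\label{eq:chains}
X_{n+1}=T(X_n)+\sigma\xi_n,\qquad \hat X_{n+1}=\hat T(\hat X_n)+\sigma\xi_n .
\end{equation}
Their kernels $P,\hat P$ have densities $p,\hat p$ that are bounded away from zero and are at most $C\sigma^{-d}$. Hence they have unique invariant measures $\pi,\hat\pi$. Both chains are taken to be stationary.

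Let $Gu(y)=\E u(y+\sigma\xi)$, and let $m,\hat m$ be the laws of $T(X_0),\hat T(\hat X_0)$. The invariant densities are the Gaussian convolutions $\rho=Gm$ and $\hat\rho=G\hat m$, so they are smooth and positive. Our only assumption concerns the true chain.

\begin{assu}\label{assu}
The measure $m$ has a density with values in $[\kappa,1/\kappa]$, for some $\kappa\in(0,1]$.
\end{assu}

The same bounds then hold for $\rho$. Assumption~\ref{assu} is in force in Sections~\ref{sec:tools} and~\ref{sec:bounds}, where $c,C$ denote positive constants depending only on $d$ and $\kappa$. We measure the perturbation by
\begin{equation}\label{eq:eta}
\eta=\|\zeta\|_\pi/\sigma<\infty,\qquad M=\eta^2/\sigma^d .
\end{equation}
We use repeatedly that the relative entropy between the laws of $y+\sigma\xi$ and $y+v+\sigma\xi$ on $\T^d$ is at most $|v|^2/(2\sigma^2)$.

\subsection{Functional inequalities and a flux bound}

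Define $D(u)=\int(G(u^2)-(Gu)^2)\td x=\|u\|_2^2-\|Gu\|_2^2$. The integrand is nonnegative, and its integral against $m$ is the mean conditional variance of $u(X_1)$ given $X_0$. Therefore
\begin{equation}\label{eq:D}
\kappa D(u)\le\|u\|_\pi^2-\|Pu\|_\pi^2\le\E\big(u(X_1)-u(X_0)\big)^2 .
\end{equation}

\begin{lem}\label{lem:sob}
For $u\in L^2(\T^d)$ we have $\|u-\bar u\|_2^2\le C\sigma^{-2}D(u)$. If $d\ge3$, then for every Borel set $F$,
\begin{equation}\label{eq:cap}
\int_F(u-\bar u)^2\td x\le C\big(1+\sigma^{-2}|F|^{2/d}\big)D(u).
\end{equation}
\end{lem}

\begin{proof}
The operator $G$ multiplies the Fourier mode with wave vector $k$ by $e^{-t/2}$, where $t=\sigma^2|k|^2$. Both $(1-e^{-t/2})^2$ and $te^{-t}$ are at most $1-e^{-t}$. Thus $\|u-Gu\|_2^2\le D(u)$ and $\sigma^2\|\nabla Gu\|_2^2\le D(u)$. Write $u-\bar u=(u-Gu)+(Gu-\bar u)$. Poincar\'e's inequality for the second term gives the first claim. H\"older's inequality on $F$ and the Sobolev inequality $\|v-\bar v\|_{2d/(d-2)}\le C\|\nabla v\|_2$ give the second.
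\end{proof}

The next lemma will show that a trap which is rarely left holds a large mass.

\begin{lem}\label{lem:flux}
Let $d\ge3$. Suppose that $\zeta=0$ outside a Borel set $U$ that contains a ball of radius $\sigma$. Then
\[
\hat\pi(U^c)\le C\sigma^{-d}\log(1/\sigma)\;\PP(\hat X_0\in U,\ \hat X_1\notin U).
\]
\end{lem}

\begin{proof}
If $v$ vanishes on $U$, then \eqref{eq:cap}, applied to the ball, gives $\bar v^2\le C\sigma^{-d}D(v)$. Hence $\|v\|_\pi^2\le C\sigma^{-d}D(v)$. By \eqref{eq:D}, the operator $P_Uu=P(\mathbf 1_{U^c}u)$ has norm at most $1-c\sigma^d$ on $L^2(\pi)$. Since $p\le C\sigma^{-d}$, it follows that
\[
\sup_xP_U^{n+1}1(x)\le\min\{1,\ C\sigma^{-d}(1-c\sigma^d)^n\},\qquad
\sup_x\sum_{n\ge0}P_U^n1(x)\le C\sigma^{-d}\log(1/\sigma).
\]
The kernels $P$ and $\hat P$ agree at starting points outside $U$. Decomposing according to the last visit to $U$ therefore gives
\[
\hat\pi(U^c)=\sum_{n\ge0}\PP(\hat X_0\in U;\ \hat X_1,\dots,\hat X_{n+1}\notin U)
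=\E\Big[\mathbf 1_{\{\hat X_0\in U,\,\hat X_1\notin U\}}\sum_{n\ge0}P_U^n1(\hat X_1)\Big].\qedhere
\]
\end{proof}

\section{Error bounds of the invariant statistics under $L^2$ perturbations}\label{sec:bounds}

In this section we show that $\hat\rho/\rho$ is nearly constant outside a small set, and we bound how large it can be on that set. Throughout, $\varphi=\log(\hat\rho/\rho)$.

\subsection{Two entropy inequalities}

\begin{lem}\label{lem:entropy}
We have
\begin{equation}\label{eq:ent1}
\E\min\{(\varphi(X_1)-\varphi(X_0))^2,1\}\le C\eta^2,
\end{equation}
and, for every bounded Borel $v:\T^d\to\R^d$,
\begin{equation}\label{eq:ent2}
\int\Big[G\varphi(y)-G\varphi(y+v(y))-\frac{|v(y)|^2}{\sigma^2}\Big]m(\mathrm dy)\le\eta^2 .
\end{equation}
\end{lem}

\begin{proof}
By invariance of $\hat\rho$, the function $q(x,x')=\hat\rho(x)\hat p(x,x')e^{-\varphi(x')}$ is a probability density on $\T^d\times\T^d$.

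Let $\ell=\log(\hat p/p)(X_0,X_1)$ and $\ell'=\ell+\varphi(X_0)-\varphi(X_1)$. Then $\E e^{\ell}=1$ and $\E e^{\ell'}=\iint q=1$. By stationarity, $\E[-\ell']=\E[-\ell]\le\eta^2/2$. Since $e^t-1-t\ge c\min\{t^2,1\}$, both $\E\min\{\ell^2,1\}$ and $\E\min\{\ell'^2,1\}$ are at most $C\eta^2$. This proves \eqref{eq:ent1}.

Next let $X'=T(X_0)+v(T(X_0))+\sigma\xi$, and let $p^v$ be its conditional density given $X_0$. Jensen's inequality gives
\[
\E\log\frac{q(X_0,X')}{\rho(X_0)\,p^v(X_0,X')}\le0 .
\]
Rearranging, we obtain
\[
\E\varphi(X_0)-\E\varphi(X')\le\E\log\frac{p^v}{\hat p}(X_0,X')
\le\frac{\E|v(T(X_0))-\zeta(X_0)|^2}{2\sigma^2}\le\int\frac{|v|^2}{\sigma^2}\td m+\eta^2 .
\]
Finally, $\E\varphi(X_0)=\int G\varphi\td m$ and $\E\varphi(X')=\int G\varphi(y+v(y))\,m(\mathrm dy)$.
\end{proof}

\subsection{The height of the learned density}

Fix a continuous probability density $\chi$ supported in $B(0,1)$, and put $\chi_\sigma=\sigma^{-d}\chi(\cdot/\sigma)$. Define
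\[
w=\chi_\sigma*\hat m,\qquad H=\log\max w .
\]
Then $w$ is a continuous probability density on $\T^d$, and $0\le H\le\log(C\sigma^{-d})$. Keeping only the mass of $\hat m$ in $B(y,\sigma)$ in the identity $\hat\rho=G\hat m$, we get
\begin{equation}\label{eq:lower}
\hat\rho(x)\ge c\,w(y)\exp\Big(-\frac{(|x-y|+\sigma)^2}{2\sigma^2}\Big),\qquad x,y\in\R^d .
\end{equation}
Conversely, let $\gamma_\sigma$ be the density of $\sigma\xi$. Then $\gamma_\sigma\le C\gamma_{2\sigma}*\chi_\sigma$, so that
\begin{equation}\label{eq:upper}
\|\hat\rho\|_2\le C\|w\|_2,\qquad\|\hat\rho\|_\infty\le Ce^H .
\end{equation}

\begin{prop}\label{prop:height}
\begin{enumerate}[i.]
\item If $d\le2$ and $\eta\le\sigma$, then $\|\hat\rho\|_2\le C$.
\item Let $d\ge3$. There is $t_1=t_1(d,\kappa)$ with the following property. If $t\ge t_1$ and the set $\{w\ge e^t\}$ contains $N\ge1$ points at mutual distances at least $\sigma\sqrt t$, then
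\begin{equation}\label{eq:pack}
N^{\frac{d-2}{d}}\,t^{\frac{d+2}{2}}\le CM .
\end{equation}
In particular, $H\le C(1+M^{2/(d+2)})$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Z=G\varphi$, and consider its Hopf--Lax evolution
\[
Q_sZ(y)=\min_{v\in\R^d}\Big\{Z(y+v)+\frac{|v|^2}{2s\sigma^2}\Big\},\qquad Q_0Z=Z .
\]
In \eqref{eq:ent2}, take for $v(y)$ a Borel choice of minimizer at $s=1/2$. Since $Z\ge Q_{1/2}Z$, Assumption~\ref{assu} yields $\int(Z-Q_{1/2}Z)\td x\le\eta^2/\kappa$.

The function $Q_sZ(y)$ is Lipschitz in $(s,y)$ and satisfies $\partial_sQ_sZ=-\frac{\sigma^2}{2}|\nabla Q_sZ|^2$ almost everywhere \cite[Section 3.3]{Evans}. Hence $\frac{\sigma^2}{2}\int_0^{1/2}\|\nabla Q_sZ\|_2^2\td s\le\eta^2/\kappa$. For a suitable $s\in(0,1/2)$, the function $\Psi=Q_sZ$ thus satisfies
\begin{equation}\label{eq:Psi}
\|\nabla\Psi\|_2^2\le\frac{4\eta^2}{\kappa\sigma^2},\qquad Q_{1/2}Z\le\Psi\le Z .
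\end{equation}
By Jensen's inequality, $\bar\Psi\le\bar\varphi\le\log\int(\hat\rho/\rho)\td x\le\log(1/\kappa)$.

We now bound $\Psi$ from below. From \eqref{eq:lower} and $\frac12(t+1)^2\le\frac23t^2+2$ we get
\[
\varphi(x)\ge\log w(y)-\tfrac23|x-y|^2/\sigma^2-C .
\]
Applying $G$ changes only the constant, so the same bound holds for $Z$. Since $\frac23|z+v|^2\le2|z|^2+|v|^2$ and $\Psi\ge Q_{1/2}Z$, we conclude that
\begin{equation}\label{eq:parab}
\Psi(x)-\bar\Psi\ge\log w(y)-2|x-y|^2/\sigma^2-C,\qquad x,y\in\R^d .
\end{equation}

For $d\le2$, the Moser--Trudinger inequality \cite{Moser} states that $\int e^{v-\bar v}\td x\le C\exp(C\|\nabla v\|_2^2)$. Apply it to $v=2\Psi$. With \eqref{eq:Psi}, and \eqref{eq:parab} at $x=y$, this gives $\|w\|_2\le C$. Part (i) follows from \eqref{eq:upper}.

For (ii), the balls of radius $\sigma\sqrt t/4$ around the $N$ points are disjoint. Their radii are bounded, because $t\le H$, so each has volume at least $c\sigma^dt^{d/2}$ in $\T^d$. If $t_1$ is large, \eqref{eq:parab} gives $\Psi-\bar\Psi\ge t/2$ on these balls. By Sobolev's inequality and \eqref{eq:Psi},
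\[
t^2\big(N\sigma^dt^{d/2}\big)^{\frac{d-2}{d}}\le C\|\nabla\Psi\|_2^2\le CM\sigma^{d-2},
\]
which is \eqref{eq:pack}. If $H\ge t_1$, the choice $N=1$, $t=H$ gives the bound on $H$.
\end{proof}

\subsection{One-point statistics}

\begin{theo}\label{thm:one}
If $d\le2$, then $\|\hat\pi-\pi\|_\TV\le C\eta/\sigma$. If $d\ge3$, then
\begin{equation}\label{eq:one}
\|\hat\pi-\pi\|_\TV\le C\frac\eta\sigma+C\eta^2(1+M)^2e^H,
\end{equation}
and consequently
\begin{equation}\label{eq:one2}
\|\hat\pi-\pi\|_\TV\le C\frac\eta\sigma+C\eta^2\exp\big(CM^{2/(d+2)}\big).
\end{equation}
\end{theo}

\begin{proof}
We may assume that $\eta/\sigma$ is below a small constant, since otherwise the bounds are trivial. Let $t_0$ be a median of $\varphi$ under Lebesgue measure. From $\int e^\varphi\rho\td x=1$ we get $e^{t_0}\le2/\kappa$.

Let $u$ be $\varphi-t_0$ truncated to $[-1,1]$. By \eqref{eq:D} and \eqref{eq:ent1}, $D(u)\le C\eta^2$. Zero is a median of $u$, so $|\bar u|\le\sqrt2\,\|u-\bar u\|_2$. Lemma~\ref{lem:sob} then gives $\|u\|_2\le C\eta/\sigma$, and in particular $|\bar u|\le1/2$.

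Put $F=\{\varphi>t_0+1\}$. Outside $F$ we have $|e^\varphi-e^{t_0}|\le C|u|$, and therefore
\[
\|\hat\rho-e^{t_0}\rho\|_1\le C\eta/\sigma+\hat\pi(F).
\]
The left side is at least $|1-e^{t_0}|$. Hence $\|\hat\pi-\pi\|_\TV\le C\eta/\sigma+\hat\pi(F)$.

On $F$ we have $u=1$. If $d\le2$, Proposition~\ref{prop:height}(i) gives $\hat\pi(F)\le C|F|^{1/2}\le C\|u\|_2$, as required. If $d\ge3$, then \eqref{eq:cap} gives $|F|\le C(1+\sigma^{-2}|F|^{2/d})\eta^2$, whence
\[
|F|\le C\sigma^d\big(M+M^{d/(d-2)}\big)\le C\eta^2(1+M)^2 .
\]
Now \eqref{eq:one} follows from \eqref{eq:upper}, and \eqref{eq:one2} from Proposition~\ref{prop:height}(ii).
\end{proof}

\subsection{Two-point statistics}

Let $\Delta_n$ be the total variation distance between the laws of $(X_0,X_n)$ and $(\hat X_0,\hat X_n)$, so that $\Delta_0=\|\hat\pi-\pi\|_\TV$. For bounded observables $f$ and $g$,
\[
\big|\E f(\hat X_n)g(\hat X_0)-\E f(X_n)g(X_0)\big|\le2\|f\|_\infty\|g\|_\infty\Delta_n .
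\]
Let $\tau$ be an integer with $\sup_{x,y}\|P^\tau(x,\cdot)-P^\tau(y,\cdot)\|_\TV\le1/2$. The following bound uses the telescoping argument of Markov chain perturbation theory \cite{RS}. It does not involve the mixing rate of the learned chain.

\begin{prop}\label{prop:two}
For every $n\ge0$ we have $\Delta_n\le\Delta_0+\frac12\eta\sqrt n$ and $\Delta_n\le3\Delta_0+\eta\sqrt\tau$.
\end{prop}

\begin{proof}
Let $d_n(x)=\|\hat P^n(x,\cdot)-P^n(x,\cdot)\|_\TV$. If both chains start from $\pi$, the relative entropy of the true $n$-step path with respect to the learned one is at most $n\eta^2/2$. Pinsker's inequality gives $\pi(d_n)\le\frac12\eta\sqrt n$. This proves the first bound, and it shows that $\hat\pi(d_j)\le\Delta_0+\frac12\eta\sqrt\tau$ for $j\le\tau$.

For $n=k\tau+j$ with $0\le j<\tau$, we have
\[
\hat P^n-P^n=(\hat P^j-P^j)P^{k\tau}+\sum_{i=0}^{k-1}\hat P^{\,n-(i+1)\tau}(\hat P^\tau-P^\tau)P^{i\tau}.
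\]
The kernel $P^{i\tau}$ contracts total variation distances by $2^{-i}$, and $\hat\pi\hat P=\hat\pi$. Hence $\hat\pi(d_n)\le2\Delta_0+\eta\sqrt\tau$. Finally, $\Delta_n\le\hat\pi(d_n)+\Delta_0$.
\end{proof}

\section{Learning It\^o diffusions}\label{sec:sde}

\subsection{The threshold}

Consider $\mathrm dX=b(X)\td t+\mathrm dW$ on $\T^d$, with $b$ smooth. Its invariant measure $\pi_0$ has a smooth positive density $\rho_0$. Let $\rho_*=\min\rho_0=\rho_0(x_*)$. The EM chains with step $\delta$ for $b$ and for an estimator $\hat b$ are the chains \eqref{eq:chains} with
\[
T(x)=x+\delta b(x),\qquad\zeta=\delta(\hat b-b),\qquad\sigma=\sqrt\delta .
\]
As in \cite{ZHL}, the generalization error $\|\hat b-b\|_\pi$ is measured under the invariant law $\pi$ of the true EM chain. If it is at most $\epsilon$, then
\begin{equation}\label{eq:dict}
\eta\le\epsilon\sqrt\delta,\qquad M\le\epsilon^2\delta^{-(d-2)/2}.
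\end{equation}
In this section constants may depend on $b$, and $\Lambda=\log(1/\delta)$.

\begin{lem}\label{lem:EM}
As $\delta\to0$, the densities of $\pi$ and $m$ converge uniformly to $\rho_0$. For small $\delta$, one can take $\tau\le C/\delta$, and $\|\pi-\pi_0\|_\TV\le C\delta$.
\end{lem}

These facts are standard, and Appendix~\ref{app} contains a short proof. In particular, Assumption~\ref{assu} holds with $\kappa$ independent of $\delta$. We study the worst-case error
\[
\mathcal E(\delta,\epsilon)=\sup\Big\{\sup_{n\ge0}\Delta_n\ :\ \hat b\text{ Borel},\ \|\hat b-b\|_\pi\le\epsilon\Big\}.
\]

\begin{defi}\label{def:K}
A pair $(\Phi,a)$ is \emph{admissible} if $\Phi:\R^d\to[0,1]$ is continuous with compact support and maximum $1$, the function $a:\R^d\to[0,\infty)$ is bounded and Borel, and
\begin{equation}\label{eq:adm}
\Phi(y)\le\max_{B(z,a(z))}\Phi+\tfrac12|y-z|^2\qquad\text{for all }y,z\in\R^d .
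\end{equation}
Let $K_d$ be the infimum of $\int_{\R^d}a^2\td z$ over admissible pairs.
\end{defi}

One may read $\Phi$ as the depth inside a trap. The noise moves the state from $y$ to $z$ at the large deviation cost $\frac12|y-z|^2$ \cite{FW}. Condition \eqref{eq:adm} says that a push of length at most $a(z)$ then limits the loss of depth to that cost. Taking $\Phi$ supported in $B(0,s)$ with $\Phi(0)=1$ and $a(z)=|z|\mathbf 1_{\{|z|\le\sqrt2+s\}}$, and letting $s\to0$, shows that $K_d\le\int_{|z|\le\sqrt2}|z|^2\td z$. For $h>0$, define $\epsilon_h=\epsilon_h(\delta)$ by
\[
\epsilon_h^2=K_d\,\rho_*\,\delta^{\frac{d-2}{2}}(h\Lambda)^{\frac{d+2}{2}} .
\]

\begin{theo}\label{thm:main}
There are $c,C>0$, depending only on $b$ and $d$, such that the following holds. If $d\le2$, then $c\epsilon\le\mathcal E(\delta,\epsilon)\le C\epsilon$ for all small $\delta$ and all $\epsilon\le1$. If $d\ge3$, then $K_d>0$, and:
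\begin{enumerate}[i.]
\item If $h<\frac{d+2}{4}$, then $c\epsilon\le\mathcal E(\delta,\epsilon)\le C\epsilon$ for all $\delta\le\delta_0(b,h)$ and all $\epsilon\le\epsilon_h$.
\item If $\frac{d+2}{4}\le h\le\frac d2$, then $\mathcal E(\delta,\epsilon_h)=\delta^{d/2-h+o(1)}$ as $\delta\to0$. In particular, $\mathcal E(\delta,\epsilon_h)/\epsilon_h\to\infty$ when $h>\frac{d+2}{4}$.
\item If $h>\frac d2$, then $\mathcal E(\delta,\epsilon_h)\to1$. Moreover, there are estimators with $\|\hat b-b\|_\pi\le\epsilon_h$ for which $\hat\pi$ converges weakly to the point mass at $x_*$.
\end{enumerate}
All the lower bounds hold already for the one-point error $\Delta_0$.
\end{theo}

The exponents have a simple explanation. A trap that holds the chain for $e^H$ steps must move points by about $\sqrt{\delta H}$ in a region of that radius. This costs $\|\zeta\|_\pi^2\asymp(\delta H)^{(d+2)/2}$. The chain finds the trap about once in $\delta^{-d/2}$ steps, so its mass is roughly $\delta^{d/2}e^H$. The next two subsections construct such traps and show that no estimator does worse.

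\subsection{Construction of a trap}

\begin{prop}\label{prop:trap}
Let $d\ge3$, let $(\Phi,a)$ be admissible, and fix $h>0$ and $\theta\in(0,1)$. For small $\delta$, there are an estimator $\hat b$ and a ball $B_\delta$ of radius $O(\sqrt{\delta\Lambda})$ centered at $x_*$ such that
\begin{equation}\label{eq:trap}
\|\hat b-b\|_\pi^2\le\Big(\int a^2+\theta\Big)\rho_*\delta^{\frac{d-2}{2}}(h\Lambda)^{\frac{d+2}{2}},
\qquad
\hat\pi(B_\delta^c)\le C\Lambda\,\delta^{(1-\theta)h-d/2}\,\hat\pi(B_\delta),
\end{equation}
with $C$ independent of $\delta$.
\end{prop}

\begin{proof}
After translations, $x_*=0$ and $\Phi(0)=1$. Put $L=h\Lambda$ and $r=\sigma\sqrt L$. Choose $R$ with $\operatorname{supp}\Phi\subset B(0,R-2)$, and set
\[
R'=R+\sup a+1,\qquad B'=B(0,R'r),\qquad B_\delta=B(0,(R'+1)r).
\]
Fix a small $s\in(0,1/2)$. For $|z|\le R$, let $z^+$ be a Borel choice of maximizer of $\Phi$ on $B(z,a(z)+s)$. We also use the sparse set $J=B_\delta\cap\bigcup_{k\in\mathbb Z^d}B(\sigma k,s\sigma)$, from which the chain is sent back to the center. With $U=B(0,Rr)\cup J$, define
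\[
\hat T(x)=\begin{cases}0,&x\in J,\\ r\,(x/r)^+,&x\in U\setminus J,\\ T(x),&x\notin U.\end{cases}
\]
Thus $\hat b(x)=(\hat T(x)-x)/\delta$ on $U$ and $\hat b=b$ elsewhere. Note that $\hat T(U)\subset B'$.

\emph{The generalization error.} Since $|J|\le Cs^dr^d$,
\[
\int_U|\hat T(x)-x|^2\td x\le r^{d+2}\Big(\int_{B(0,R)}(a+s)^2\td z+Cs^d\Big).
\]
Also $\int_U|T(x)-x|^2\td x=O(\delta^2r^d)=o(r^{d+2})$, and $\rho\to\rho_*$ uniformly on $U$. For small $s$, this gives the first bound in \eqref{eq:trap}.

\emph{A Lyapunov function.} Let $V(y)=\exp(-(1-\theta)L\Phi(y/r))$ on $B'$, and $V=1$ elsewhere. Its minimum is $v_0=V(0)=\delta^{(1-\theta)h}$. We claim that, whenever $x=y+\sigma\xi\notin J$,
\begin{equation}\label{eq:V}
V(\hat T(x))\le V(y)\exp\Big(\tfrac{1-\theta}{2}|\xi|^2\,\mathbf 1_{\{|\xi|>s\sqrt L\}}\Big).
\end{equation}
If $V(y)=1$ or $|\xi|>2\sqrt L$, the right side is at least $1$, and the claim is clear. Otherwise $x\in B(0,Rr)$, and \eqref{eq:adm} gives $\Phi((x/r)^+)\ge\Phi(y/r)-|\xi|^2/(2L)$. If moreover $|\xi|\le s\sqrt L$, then $y/r\in B(x/r,s)$, so that $\Phi((x/r)^+)\ge\Phi(y/r)$. This proves \eqref{eq:V}.

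There is $p_0>0$, independent of $\delta$, with $\PP(y+\sigma\xi\in J)\ge p_0$ for all $y\in B'$. Furthermore, $\E[e^{(1-\theta)|\xi|^2/2};|\xi|>s\sqrt L]\to0$. For small $\delta$, we obtain
\[
\E V(\hat T(y+\sigma\xi))\le(1-p_0/2)V(y)+v_0,\qquad y\in B'.
\]
For $y\notin B'$, the left side is at most $1=V(y)$. The measure $\hat m$ is invariant for the transition $y\mapsto\hat T(y+\sigma\xi)$. Integrating against it gives $\int_{B'}V\td\hat m\le Cv_0\,\hat m(B')$.

\emph{The flux.} For $y\in B'$ we have $\PP(y+\sigma\xi\notin U)\le CV(y)$. Indeed, if $V(y)<1$, this probability is at most $\PP(|\xi|>2\sqrt L)\le Ce^{-L}\le Cv_0$. Since $\hat T(U)\subset B'$, it follows that
\[
\PP(\hat X_0\in U,\ \hat X_1\notin U)\le C\int_{B'}V\td\hat m\le Cv_0\,\hat m(B').
\]
Finally, $\hat\pi(B_\delta)\ge\hat m(B')\,\PP(|\xi|\le\sqrt L)\ge\hat m(B')/2$, and $U\subset B_\delta$. Lemma~\ref{lem:flux} now gives the second bound in \eqref{eq:trap}.
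\end{proof}

This already shows that $K_d>0$ for $d\ge3$. Otherwise, for every $\theta<1/2$, Proposition~\ref{prop:trap} with $h=d$ would provide estimators with $M\le2\theta\rho_*(d\Lambda)^{(d+2)/2}$ and $\Delta_0\to1$. For small $\theta$, however, \eqref{eq:one2} forces $\Delta_0\to0$.

\subsection{The sharp bound on the height}

We now extract an admissible pair from the invariant measure of an arbitrary estimator.

\begin{prop}\label{prop:sharp}
Let $d\ge3$ and $h>0$. As $\delta\to0$, we have $H\le(h+o(1))\Lambda$, uniformly over Borel estimators with $\|\hat b-b\|_\pi\le\epsilon_h$.
\end{prop}

\begin{proof}
We may assume that $H\ge h\Lambda$. Then $M\le CH^{(d+2)/2}$ by \eqref{eq:dict}. Since $H\le C\Lambda$, the length $r=\sigma\sqrt H$ tends to zero. Translate so that $w(0)=e^H$, and fix $\theta\in(0,1)$. Constants $C_\theta,c_\theta$ below do not depend on $\delta$ or $\hat b$.

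\emph{Localization.} Apply \eqref{eq:pack} with $t=\theta H$ to a maximal separated subset of $S=\{w\ge e^{\theta H}\}$. It shows that $S$ is covered by $N\le C_\theta$ balls of radius $r$. Each ball meets at most two of the annuli $\{2\cdot10^jr<|y|\le2\cdot10^{j+1}r\}$, $0\le j\le2N$. Hence there is $R\in[2r,C_\theta r]$ such that $S$ does not meet $\{R<|y|\le10R\}$. For small $\delta$, the ball $B(0,10R)$ embeds in the torus. Define a function on $\R^d$ by
\[
\Phi=(\log w-\theta H)_+\ \text{ on }B(0,10R),\qquad\Phi=0\ \text{ elsewhere}.
\]
It is continuous and supported in $B(0,R)$, and its maximum is $\Phi(0)=(1-\theta)H$.

Let $\beta(z)$ be the root mean square of $|\delta\hat b|$ over $B(z,\sigma)$, and let $s=\sigma H^{1/4}$, so that $s\ge2\sigma$ for small $\delta$. Put
\[
a(z)=\big((1+\theta)\beta(z)+s\big)\mathbf 1_{\{|z|\le2R\}} .
\]

\emph{Admissibility.} We claim that, for small $\delta$,
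\begin{equation}\label{eq:claim}
\Phi(y)\le\max_{B(z,a(z))}\Phi+(1+\theta)\frac{|y-z|^2}{2\sigma^2},\qquad y,z\in\R^d .
\end{equation}
It suffices to consider $|y|\le R$. Three cases are immediate. If $|z|>2R$, the last term exceeds $H$. If $|z|\le2R$ and $a(z)>8R$, the ball $B(z,a(z))$ contains $0$. If $|z|\le2R$ and $|y-z|\le s$, it contains $y$.

In the remaining case, $a(z)\le8R$, $B(z,a(z))\subset B(0,10R)$ and $|y-z|>s$. By Chebyshev's inequality, the set
\[
I=\{x\in B(z,\sigma):|\delta\hat b(x)|\le(1+\theta)\beta(z)\}
\]
has volume at least $c_\theta\sigma^d$. Moreover, $\hat T(I)\subset B(z,a(z)-\sigma)$. Using \eqref{eq:lower} on the left and the definition of $w$ on the right, we find
\[
c_\theta\sigma^dw(y)\,e^{-\frac{(|y-z|+2\sigma)^2}{2\sigma^2}}\le\hat\pi(I)\le\hat m\big(B(z,a(z)-\sigma)\big)\le\int_{B(z,a(z))}w\td x\le CR^d\max_{B(z,a(z))}w .
\]
Since $R/\sigma\le C_\theta\sqrt H$, this gives
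\[
\log w(y)\le\max_{B(z,a(z))}\log w+\frac{(|y-z|+2\sigma)^2}{2\sigma^2}+C_\theta\log H .
\]
Here $|y-z|^2/\sigma^2>\sqrt H$ and $H\to\infty$. Hence the last two terms add up to at most $(1+\theta)|y-z|^2/(2\sigma^2)$ for small $\delta$. Subtracting $\theta H$ and taking positive parts proves \eqref{eq:claim}.

\emph{Comparison of the costs.} Let $r_\theta=r\sqrt{(1-\theta)/(1+\theta)}$. By \eqref{eq:claim}, the functions $\Phi(r_\theta\,\cdot)/\Phi(0)$ and $a(r_\theta\,\cdot)/r_\theta$ form an admissible pair. Therefore $\|a\|_2^2\ge K_dr_\theta^{d+2}$. On the other hand, Fubini's theorem gives $\|\beta\|_{L^2(B(0,2R))}\le\|\delta\hat b\|_{L^2(B(0,3R))}$. Since $\delta\hat b=\zeta+\delta b$,
\[
\|a\|_2\le(1+\theta)\|\zeta\|_2+C(\delta+s)R^{d/2}=(1+\theta)\|\zeta\|_2+o\big(r^{(d+2)/2}\big).
\]
By Lemma~\ref{lem:EM}, $\|\zeta\|_2^2\le\delta^2\epsilon_h^2/\min\rho=(1+o(1))K_d(\sigma^2h\Lambda)^{(d+2)/2}$. As $K_d>0$, these bounds give
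\[
H\le\big(1+o(1)\big)\frac{(1+\theta)^{1+4/(d+2)}}{1-\theta}\,h\Lambda .
\]
Since $\theta$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bounds.} By Proposition~\ref{prop:two}, Lemma~\ref{lem:EM} and \eqref{eq:dict}, we have $\sup_n\Delta_n\le3\Delta_0+C\epsilon$. For $d\le2$, Theorem~\ref{thm:one} gives $\Delta_0\le C\epsilon$. For $d\ge3$ and $\epsilon\le\epsilon_h$, the number $M$ is at most a constant times a power of $\Lambda$. Thus \eqref{eq:one} and Proposition~\ref{prop:sharp} give
\[
\Delta_0\le C\epsilon+\epsilon^2\delta^{1-h-o(1)} .
\]
Now $\epsilon_h=\delta^{(d-2)/4+o(1)}$. The last term is therefore at most $\epsilon\,\delta^{(d+2)/4-h-o(1)}$, and also at most $\delta^{d/2-h-o(1)}$. This proves the upper bounds in (i) and (ii).

\emph{The linear lower bound.} Fix a smooth nonconstant $u$ with $|\nabla u|\le1$, and take $\hat b=b+\epsilon\nabla u$ with $\epsilon\le1$. The function $f=(u-Pu)/\delta$ is bounded uniformly in $\delta$, and $\pi(f)=0$. By invariance of $\hat\pi$ and Taylor's formula,
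\[
C\Delta_0\ge\hat\pi(f)=\delta^{-1}\hat\pi(\hat Pu-Pu)=\epsilon\,\hat\pi(|\nabla u|^2)+O(\epsilon\delta)\ge\epsilon\,(c-\Delta_0-C\delta).
\]
For small $\delta$, this implies $\Delta_0\ge c'\epsilon$ in every dimension.

\emph{The remaining lower bounds.} Given $h'<h$, choose an admissible pair and an arbitrarily small $\theta$ such that $(\int a^2+\theta)h'^{(d+2)/2}\le K_dh^{(d+2)/2}$. Proposition~\ref{prop:trap}, applied with $h'$, gives an estimator with generalization error at most $\epsilon_h$ and
\[
\hat\pi(B_\delta)\ge\big(1+C\Lambda\,\delta^{(1-\theta)h'-d/2}\big)^{-1},\qquad\text{whereas}\qquad\pi(B_\delta)\le C(\delta\Lambda)^{d/2}.
\]
The number $(1-\theta)h'$ can be taken arbitrarily close to $h$. This gives the lower bound in (ii). When $h>d/2$, it gives $\hat\pi(B_\delta)\to1$, which proves (iii). \qed

\subsection{Remarks on the threshold}

The lower bounds do not depend on discontinuities of $\hat b$. For fixed $\delta$, all learned transition densities lie between two positive constants, so $\hat\pi$ depends continuously, in total variation, on $\hat b\in L^2$. The lower bounds therefore persist over any hypothesis class that is dense in $L^2$, such as trigonometric polynomials or ReLU networks of unrestricted size.

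The theorem also indicates how to choose the step for a given accuracy $\epsilon$. If $d\le6$, the choice $\delta=\epsilon$ lies in the linear regime for small $\epsilon$. Lemma~\ref{lem:EM} then gives $\|\hat\pi-\pi_0\|_\TV\le C\epsilon$ for every estimator, with the discretization bias included. If $d\ge7$, the choice $\delta=\epsilon^{4/(d-2)}$ gives an error $O(\epsilon^{4/(d-2)})$, and every larger power of $\epsilon$ permits collapse.

\section{Learning volume-preserving deterministic systems}\label{sec:det}

Now let the true system be $x_{n+1}=T(x_n)$, where $T$ preserves Lebesgue measure on $\T^d$. Time-one maps of incompressible flows are examples. The learned map $\hat T=T+\zeta$ has one-step error $\|\zeta\|_2\le\epsilon$, and it is simulated with injected noise of amplitude $\sigma$, as in \eqref{eq:chains}. Both $\pi$ and $m$ are then Lebesgue measure, so Assumption~\ref{assu} holds with $\kappa=1$. Put
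\[
\sigma_c(\epsilon)=\frac{\epsilon^{2/(d+2)}}{\sqrt{\log(1/\epsilon)}} .
\]

\begin{theo}\label{thm:det}
Let $d\ge3$, and let $T$ be a Borel map that preserves Lebesgue measure.
\begin{enumerate}[i.]
\item There are $A,C$, depending only on $d$, such that if $\|\zeta\|_2\le\epsilon\le1/2$ and $A\sigma_c(\epsilon)\le\sigma\le1/2$, then
\[
\|\hat\pi-\mathrm{Leb}\|_\TV\le C\epsilon/\sigma^2\le C\epsilon^{\frac{d-2}{d+2}}\log(1/\epsilon).
\]
If $\epsilon,\sigma\to0$ in this range, then $\E f(\hat X_n)g(\hat X_0)\to\int(f\circ T^n)\,g\td x$ for every $n$ and all bounded Borel $f,g$.
\item Suppose that $T$ is Lipschitz and has a periodic orbit $\mathcal O$. Then there are $\alpha,C>0$ and, for each small $\epsilon$, a perturbation with $\|\zeta\|_2=\epsilon$ and $\operatorname{Lip}(\zeta)\le6\operatorname{Lip}(T)$, such that
\[
\inf_{0<\sigma\le\alpha\sigma_c(\epsilon)}\hat\pi\big\{x:\operatorname{dist}(x,\mathcal O)\le C\epsilon^{2/(d+2)}\big\}\longrightarrow1\qquad\text{as }\epsilon\to0 .
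\]
\end{enumerate}
\end{theo}

\begin{proof}
(i) We have $\eta\le\epsilon/\sigma$ and $M^{2/(d+2)}\le\epsilon^{4/(d+2)}/\sigma^2\le A^{-2}\log(1/\epsilon)$. For large $A$, the exponential in \eqref{eq:one2} is at most $1/\epsilon$, which gives the bound on $\hat\pi$. By Proposition~\ref{prop:two}, $\Delta_n\to0$ for each $n$. As $\sigma\to0$, the contraction $G$ converges strongly to the identity on $L^2$, and composition with $T$ is an isometry. Hence $P^nf\to f\circ T^n$ in $L^2$, and the two-point statistics converge.

(ii) For small $r$, let $U_j$ be the closed $jr$-neighborhood of $\mathcal O$. Let $\psi$ equal $1$ on $[0,4]$, vanish on $[5,\infty)$, and be linear in between. For $o\in\mathcal O$ and $x\in B(o,5r)$, set, in local coordinates,
\[
\zeta(x)=-\psi(|x-o|/r)\,\big(T(x)-T(o)\big),
\]
and let $\zeta=0$ outside $U_5$. Then $\operatorname{Lip}(\zeta)\le6\operatorname{Lip}(T)$ and $\hat T(U_4)\subset\mathcal O$. Since $T$ preserves volume, $|T(x)-T(o)|>r$ on at least half of $B(o,4r)$. Thus $\|\zeta\|_2^2\asymp r^{d+2}$, and by continuity we can choose $r\asymp\epsilon^{2/(d+2)}$ with $\|\zeta\|_2=\epsilon$.

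Let $q=r/\sigma$, so that $q^2\ge c\alpha^{-2}\log(1/\epsilon)$. We use the bound $\PP(|\xi|\ge t)\le Ce^{-t^2/4}$, and the fact that a stationary chain enters and leaves a set with equal probabilities. First,
\[
\PP(\hat X_0\notin U_4,\ \hat X_1\in U_4)=\PP(\hat X_0\in U_4,\ \hat X_1\notin U_4)\le\PP(|\xi|\ge4q)\le Ce^{-4q^2}.
\]
For $y\in U_6$ and large $q$, we have $\PP(y+\sigma\xi\in U_4)\ge ce^{-(2q+2)^2/2}\ge ce^{-3q^2}$. It follows that $\PP(\hat X_0\notin U_4,\ \hat T(\hat X_0)\in U_6)\le Ce^{-q^2}$. Consequently,
\[
\PP(\hat X_0\notin U_5,\ \hat X_1\in U_5)\le Ce^{-q^2}+\PP(|\xi|\ge q)\le Ce^{-q^2/4}.
\]
Lemma~\ref{lem:flux} gives $\hat\pi(U_5^c)\le C(q/r)^{d+1}e^{-q^2/4}\le Cr^{-d-1}e^{-q^2/8}$. If $\alpha$ is small, this tends to zero uniformly in $\sigma$.
\end{proof}

In \cite{ZHL}, the noise of the learned model is estimated from the regression residuals. For deterministic data, the isotropic population version of that rule gives $\sigma=\epsilon/\sqrt d$. This is far below $\sigma_c(\epsilon)$. By part (ii), such noise does not protect the invariant statistics, even for uniformly Lipschitz estimators. By part (i), inflating it to $A\sigma_c(\epsilon)$ protects them for every estimator, and the required amplitude depends only on $\epsilon$ and $d$.

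\section{Summary}\label{sec:summary}

We have determined when the generalization error alone controls the invariant statistics of a learned EM chain on the torus. It always does in dimensions one and two. In higher dimensions, the worst case is a trap of radius about $\sqrt{\delta\log(1/\delta)}$ at the least likely state, and its cost fixes both the end of the linear regime and the onset of collapse. The same mechanism determines the order of the noise that a learned volume-preserving map requires.

Several questions remain. We have characterized $K_d$ variationally but have not evaluated it in closed form. At the two critical values of $h$, we know the error only up to a factor $\delta^{o(1)}$, and the deterministic threshold is known only up to a constant factor. We took the diffusion coefficient to be known and nondegenerate. Unbounded state spaces and dissipative attractors violate Assumption~\ref{assu}, and treating them would require weighted versions of Lemma~\ref{lem:sob} and Proposition~\ref{prop:height}.

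\appendix
\section{Proof of Lemma~\ref{lem:EM}}\label{app}

Let $n=\lceil1/\delta\rceil$. After $n$ steps, the driftless chain started at $x$ has a density $q_x\ge c$ on $\T^d$. Let $p_x$ be the density of $P^n(x,\cdot)$. The chain rule for relative entropy gives $\int q_x\log(q_x/p_x)\le n\delta\|b\|_\infty^2/2\le C$, and hence $\int q_x(\log(q_x/p_x))_+\le C+1$. By Markov's inequality, $p_x\ge c'$ on a set of volume at least $2/3$. Any two such sets overlap in volume at least $1/3$. Thus $\|P^n(x,\cdot)-P^n(y,\cdot)\|_\TV\le1-c'/3$, and we can take $\tau\le C/\delta$.

For small $\delta$, the map $T$ is a diffeomorphism, and it pushes $\rho_0$ forward to $\rho_0-\delta\operatorname{div}(b\rho_0)+O(\delta^2)$. Let $P^*$ denote the action of $P$ on densities. Since $\frac12\Delta\rho_0=\operatorname{div}(b\rho_0)$, Taylor's formula gives $P^*\rho_0=(1+O(\delta^2))\rho_0$ uniformly. Therefore
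\[
\|\pi_0-\pi\|_\TV\le\|\pi_0-\pi_0P^\tau\|_\TV+\tfrac12\|\pi_0-\pi\|_\TV\le C\tau\delta^2+\tfrac12\|\pi_0-\pi\|_\TV,
\]
so that $\|\pi_0-\pi\|_\TV\le C\delta$.

Now take $k=\lceil\delta^{-3/2}\rceil$. Positivity of $P^*$ gives $(P^*)^k\rho_0=(1+O(\sqrt\delta))\rho_0$. The bound on $\tau$ gives
\[
\|(P^*)^k\rho_0-\rho\|_\infty\le C\delta^{-d/2}\|(P^*)^{k-1}\rho_0-\rho\|_1\le C\delta^{-d/2}e^{-c/\sqrt\delta}.
\]
Hence $\rho\to\rho_0$ uniformly. The density of $m$ is $(\rho/\det\nabla T)\circ T^{-1}$, which has the same limit. \qed

\end{document}
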